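# Anchoring Makes Nonlinear Regression as Easy as Linear Regression, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares training of a smooth nonlinear model underlies both neural network regression and nonlinear inverse learning. When the tangent kernel has no spectral gap, optimal statistical rates for gradient methods are known if the nonlinearity vanishes as the sample grows, or if it obeys a structural restriction such as the tangential cone condition. In this paper, we determine what is possible when the Jacobian is merely $L$-Lipschitz. Let the true parameter satisfy a source condition of order $r$ and radius $R$ relative to the initial point. If $r\ge1/2$ and $LR<1$, a one-pass stochastic gradient method anchored at that point attains the minimax rates of the linear problem, for both estimation and prediction. If $LR\ge1$, no estimator has a dimension-free rate, even for prediction. If $r<1/2$ and $LR<1$, the minimax prediction error is the linear rate plus a floor of order $R(LR)^{(1+2r)/(1-2r)}$. We also show that unanchored gradient descent and regularized empirical risk minimization can both be inconsistent, however small $LR$ is.

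## 1 Introduction

The statistical theory of linear least squares in a Hilbert space is well understood. Its minimax rates depend on the smoothness of the target and on the effective dimension of the features, and they require no lower bound on the eigenvalues [1, 2]. Many models of interest, however, are nonlinear in their parameters. The usual way to transfer the linear rates is to make the model nearly linear, by increasing its width or output scale [3, 4]. This requires the nonlinearity to vanish as the sample size grows [5, 6].

In this paper, we keep the nonlinearity fixed. We ask when a Lipschitz Jacobian is enough to recover the linear rates from random examples, and whether a gradient method can then achieve them.

Gradient methods at fixed nonlinearity have been studied mainly for inverse problems. In [7], gradient descent is shown to converge under the tangential cone condition
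$$\|f_{\theta'}-f_\theta-J_\theta(\theta'-\theta)\|\le c\,\|f_{\theta'}-f_\theta\|,\qquad c<1/2,\tag{1}$$
where $J_\theta$ is the Jacobian. In [8], stochastic gradient descent (SGD) is analyzed under this condition, and in [9], optimal rates in random design are obtained under restrictions of the same kind. Related conditions also underlie the recent optimal rates in [10]. Condition (1) is strong, since it excludes spurious stationary points outright.

A second line of work uses only smoothness. Engl, Kunisch and Neubauer [11] proved rates for a *global minimizer* of the nonconvex Tikhonov functional, under the condition that we write as $LR<1$. Iterations anchored at the initial guess were then developed by Bakushinskii [12], Scherzer [13] and Ramlau [14]; see also [15]. Bauer, Hohage and Munk [16] obtained the rates of the linearized problem for Gauss–Newton methods under additive random noise. In these works the whole output function is observed and the Jacobian is known exactly. Moreover, the analyses of iterative methods that we know of require a smaller constant than [11].

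Closest to our setting, Rastogi, Blanchard and Mathé [17] treat random design under a quadratic bound on the Taylor remainder. Their estimator is again a global Tikhonov minimizer, so it comes with no efficient algorithm and saturates for smooth targets. They also assume that the model is a Lipschitz map into a reproducing kernel Hilbert space (RKHS). We show that this estimator can be inconsistent without the RKHS assumption, so even the information-theoretic rate needs a different argument. Our contributions are the following.

- We prove that ordinary SGD with weight decay toward the initial point converges whenever $r\ge1/2$ and $LR<1$. Its rate is minimax optimal for $r=1/2$ when no capacity assumption is made.
- We give a one-pass method that attains the minimax rates for every smoothness order and every capacity exponent. It needs no cone condition and no ambient RKHS.
- We prove that the constant $1$ and the order $1/2$ are exact thresholds for dimension-free learning, and we find the error floor for $r<1/2$.
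- We give counterexamples for unanchored gradient descent and for regularized empirical risk minimization.

We state the assumptions in §2, analyze ordinary SGD in §3, and give the general algorithm in §4. The lower bounds are in §5 and the counterexamples in §6. We conclude in §7.

## 2 Problem Formulation

We are given a real-valued model $f_\theta(x)$, jointly measurable and continuously differentiable in $\theta$, and an initial point $\theta_0$. The parameter ranges over a separable Hilbert space $\mathcal H$, such as $\mathbb R^d$. We observe $n$ independent copies of $(x,y)$, where $y=f_{\theta^\star}(x)+\xi$ and the law of $(x,y)$ is unknown. Functions of $x$ are measured in $L^2$ of the input law. The *parameter error* of $\theta$ is $\|\theta-\theta^\star\|$, and its *prediction error* is $\mathcal E(\theta)=\|f_\theta-f_{\theta^\star}\|$.

The Jacobian $J_\theta:\mathcal H\to L^2$, the tangent covariance and its effective dimension are
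$$(J_\theta u)(x)=\langle\nabla f_\theta(x),u\rangle,\qquad T_\theta=J_\theta^*J_\theta,\qquad \mathcal N_\theta(\lambda)=\operatorname{tr}\big(T_\theta(T_\theta+\lambda I)^{-1}\big).\tag{2}$$
We write $J_\star,T_\star$ for their values at $\theta^\star$. Let $\mathcal B$ be the closed ball of radius $10R$ around $\theta_0$. For constants $r\ge0$, $b\in[0,1]$ and $\kappa,Q\ge1$, we assume the following.

- **(A1) Smoothness.** For $\theta,\theta'\in\mathcal B$, we have $\|J_\theta-J_{\theta'}\|\le L\|\theta-\theta'\|$ and $\sup_x\|\nabla f_\theta(x)\|\le\kappa$. Units are chosen so that $\|J_\star\|\le1$.
- **(A2) Source condition.** $\theta^\star-\theta_0=T_\star^{\,r}v$ for some $\|v\|\le R$.
- **(A3) Capacity.** $\mathcal N_\theta(\lambda)\le Q\big(\lambda^{-b}+L^2\|\theta-\theta^\star\|^2/\lambda\big)$ for $\theta\in\mathcal B$ and $\lambda\in(0,1]$.
- **(A4) Noise.** $\mathbb E[\xi^2\mid x]\le\sigma^2$ and $\|\mathbb E[\xi\mid x]\|\le\zeta$.

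The case $\zeta=0$ is the well-specified one. Assumption (A3) always holds with $b=1$ and $Q=\kappa^2$. Appendix H shows that it also follows from the usual capacity assumptions. Throughout, we put
$$V=Q(\sigma^2+\kappa^2R^2),\qquad \gamma=\max\{LR,\,1/2\},$$
and we define the *anchored risk*
$$\Phi_\lambda(\theta)=\tfrac12\,\mathbb E\,(f_\theta(x)-y)^2+\tfrac\lambda2\|\theta-\theta_0\|^2.\tag{3}$$

## 3 Decay Toward the Initial Point Replaces the Cone Condition

We begin with the simplest algorithm. Theorem 1 is a geometric property of the anchored risk, and Theorem 2 turns it into a rate for SGD. All proofs are in the appendix.

**Theorem 1.** *Assume (A1), (A2) and (A4), with $r\ge1/2$ and $\zeta=0$. If $\theta\in\mathcal B$, $\|\theta-\theta^\star\|\le\varepsilon$ and $\lambda=L\varepsilon^2/(2R)$, then*
$$\langle\nabla\Phi_\lambda(\theta),\theta-\theta^\star\rangle\ \ge\ \lambda\big(\|\theta-\theta^\star\|^2-LR\,\varepsilon^2\big)+\big(\mathcal E(\theta)-\lambda R\big)^2.\tag{4}$$

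*Proof.* In Appendix B.

When $LR<1$, the anchored gradient therefore pushes inward throughout the shell $\sqrt{LR}\,\varepsilon<\|\theta-\theta^\star\|\le\varepsilon$. Lowering $\lambda$ slowly shrinks this shell onto $\theta^\star$, whatever local minima the unregularized risk has. We use the update
$$\theta_{t+1}=\theta_t-\eta\big[(f_{\theta_t}(x_t)-y_t)\nabla f_{\theta_t}(x_t)+\lambda_t(\theta_t-\theta_0)\big],\tag{5}$$
with a fresh example at each step. This is a stochastic form of the iteration in [13], and its penalty is the one used for fine-tuning in [18]. For linear models, SGD along a regularization path is studied in [19].

**Theorem 2.** *Assume (A1), (A2) and (A4), with $r\ge1/2$, $\zeta=0$ and $LR<1$. Take $Q=\kappa^2$, let $\delta\in(0,1)$, and put $\Lambda=(V/(\delta nR^2))^{1/3}$. There are constants $C_0,C$, depending only on $\gamma$, such that the following holds when $C_0\Lambda\le1$. Run (5) with*
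$$t_0=C_0n\Lambda,\qquad \eta=\frac1{(1-\gamma)t_0},\qquad \lambda_t=\frac{2\gamma t_0}{t+t_0},$$
*and let $\bar\theta$ be the average of $\theta_t$ over $\lfloor n/2\rfloor\le t<n$. With probability at least $1-\delta$,*
$$\|\bar\theta-\theta^\star\|\le CR\Lambda^{1/2},\qquad \mathcal E(\bar\theta)\le CR\Lambda/\sqrt\delta .$$

*Proof.* In Appendix C.

The resulting rates are $n^{-1/6}$ and $n^{-1/3}$. By Theorem 4, they cannot be improved for $r=1/2$ and $b=1$, even for linear models.

## 4 Relinearization Recovers Every Linear Rate

To benefit from a larger $r$ or a smaller $b$, we freeze the Jacobian over blocks of examples. For a base point $\theta$ and a center $c$, define the linearized ridge solution
$$P(\theta,c,\lambda)=\arg\min_u\ \|f_\theta+J_\theta(u-\theta)-f_{\theta^\star}\|^2+\lambda\|u-c\|^2.\tag{6}$$
The subroutine $\mathrm{Ridge}(\theta,c,\lambda,m)$ estimates it from $m$ fresh examples. It starts at $u_0=c$, sets $\phi_t=\nabla f_\theta(x_t)$ and $z_t=y_t-f_\theta(x_t)+\langle\phi_t,\theta\rangle$, and iterates
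$$u_t=u_{t-1}-\frac1{2\kappa^2}\big[(\langle\phi_t,u_{t-1}\rangle-z_t)\phi_t+\lambda(u_{t-1}-c)\big].\tag{7}$$
It returns the average of $u_1,\dots,u_m$.

The algorithm starts at $\theta^{(0)}=\theta_0$ and runs $O(\log n)$ stages of two kinds. Let $p=\lceil r+1/2\rceil$.

- A **damped stage** sets $\theta^{(k+1)}=\mathrm{Ridge}\big(\theta^{(k)},\frac{\theta_0+\gamma\theta^{(k)}}{1+\gamma},\lambda_k,m_k\big)$.
- A **restart stage** sets $c_0=\theta_0$, computes $c_j=\mathrm{Ridge}(\theta^{(k)},c_{j-1},\lambda_k,m_k)$ for $j=1,\dots,p$, and sets $\theta^{(k+1)}=c_p$.

For $r=1/2$ all stages are damped, and for $r<1/2$ all are restarts. For $r>1/2$, a bounded number of damped stages is followed by restarts. Appendix D specifies $\lambda_k$ and $m_k$.

The restart stage is a sampled version of the Gauss–Newton step with iterated Tikhonov regularization [12, 15, 16]. The damped stage adds a proximal term, as in prox-linear methods [20]. This term is what lets us cover the whole range $LR<1$.

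**Theorem 3.** *Assume (A1)–(A4) and $LR<1$. Let $\lambda_L=(LR)^{2/(1-2r)}$ if $r<1/2$, and $\lambda_L=0$ otherwise. For $\delta\in(0,1)$, put*
$$\Lambda=\max\Big\{\Big(\frac V{\delta nR^2}\Big)^{\frac1{2r+1+b}},\ \Big(\frac\zeta R\Big)^{\frac2{2r+1}},\ \lambda_L\Big\}.\tag{8}$$
*The algorithm uses at most $n$ examples, each once. With probability at least $1-\delta$, its output satisfies*
$$\|\hat\theta-\theta^\star\|\le CR\Lambda^{r},\qquad\mathcal E(\hat\theta)\le CR\Lambda^{r+1/2}.$$
*The constant $C$ depends only on $r$ and, when $r\ge1/2$, on $\gamma$.*

*Proof.* In Appendix D.

The algorithm evaluates one gradient per example and stores a constant number of parameter vectors. For $r\ge1/2$, the nonlinearity affects only the constant. Misspecification adds $O(\zeta)$ to the prediction error.

## 5 Sharpness of the Thresholds

In this section and the next, we take $\kappa\ge25$, $Q\ge2$ and $\zeta=0$. An *instance* of a model is a parameter $\theta^\star$ and a data law that satisfy (A1)–(A4). Estimators know the model and all constants. They may be randomized, and for prediction they may output any function.

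**Theorem 4.** *Let $n\ge1$, and define $\lambda$ in one of the following ways:*

*(a) $\lambda=(\sigma^2/(nR^2))^{1/(2r+1+b)}$, provided that this lies in $(0,1]$;*

*(b) $\lambda=\lambda_L$, provided that $r<1/2$ and $0<LR<1$;*

*(c) $\lambda=1$, provided that $LR\ge1$.*

*Then there is a model on which every estimator, for some instance, has parameter error at least $R\lambda^r/40$ with probability greater than $1/4$. The same holds for prediction error with $R\lambda^{r+1/2}/40$.*

*Moreover, if $LR>1$, there is $c>0$, depending only on $r$ and $LR$, with the following property. For every $d$, some model on $\mathbb R^d$ requires $n\ge cd-2$ examples to reach prediction error $cR$ with probability $3/4$ on all instances.*

*Proof.* In Appendix E.

Define the minimax error as the infimum of all $e$ such that every model has an estimator whose error is at most $e$, with probability at least $3/4$, on every instance. Theorems 3 and 4 give the following.

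**Corollary 1.** *Fix $r,b,\kappa,Q$ and $R,\sigma>0$, and let $n\ge\sigma^2/R^2$. The minimax errors have the orders below. In the second row, the implied constants do not depend on $L$.*

| Regime | Parameter error | Prediction error |
|---|---|---|
| $LR<1,\ r\ge\frac12$ | $n^{-\frac r{2r+1+b}}$ | $n^{-\frac{r+1/2}{2r+1+b}}$ |
| $LR<1,\ r<\frac12$ | $n^{-\frac r{2r+1+b}}+L^{\frac{2r}{1-2r}}$ | $n^{-\frac{r+1/2}{2r+1+b}}+L^{\frac{1+2r}{1-2r}}$ |
| $LR\ge1$ | $1$ | $1$ |

The upper bound in the last row is attained by returning $\theta_0$.

The smallness condition of [11] is thus exactly the boundary of dimension-free learnability. The table also says how linear a model must be, in the worst case, to be learned at the linear prediction rate. For $r<1/2$, it is necessary and sufficient that $L=O(n^{-(1/2-r)/(2r+1+b)})$. For $r\ge1/2$, any fixed $L<1/R$ suffices.

## 6 Failure of the Standard Methods

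Our algorithms use an anchor, and they never reuse an example. We now show that the standard methods lacking one of these features can fail for arbitrarily weak nonlinearity.

**Theorem 5.** *Let $r\ge0$ and $0<LR<1$, and put $a_0=2^{-r}R$. There is a two-parameter model and a noiseless instance, whose risk has $\theta^\star$ as its unique minimizer, with the following property. Every iterate of gradient descent from $\theta_0$ on the loss $\frac12(f_\theta(x)-y)^2$ satisfies*
$$\|\theta_t-\theta^\star\|\ge La_0^2/4,\qquad \mathcal E(\theta_t)\ge L^3a_0^4/200 .$$
*This holds for population gradients and for arbitrary minibatches, with any step sizes in $[0,1]$.*

*Proof.* In Appendix F.

**Theorem 6.** *Let $r\ge0$, $0<LR<1$ and $\sigma>0$. There is a model and an instance for which the following holds with probability at least $1-2e^{-n(LR)^2/32}$. For every $\lambda\ge0$, the function*
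$$\frac1n\sum_{i=1}^n(f_\theta(x_i)-y_i)^2+\lambda\|\theta-\theta_0\|^2$$
*has no local minimizer within distance $\min\{R/2,\ LR\sigma/16\}$ of $\theta^\star$.*

*Proof.* In Appendix G.

Hence no source condition can replace the structural hypotheses in the theory of unanchored gradient descent. Likewise, the RKHS assumption in [17] cannot simply be dropped.

## 7 Conclusion and Limitations

We determined the minimax rates of nonlinear least squares under a Lipschitz Jacobian and a source condition. They equal the linear rates when $r\ge1/2$ and $LR<1$, and one anchored pass over the data attains them. Outside this region, a fixed nonlinearity leaves an error that no dimension-free sample size removes.

Several limitations remain. The schedules use the problem constants, and we do not address adaptation to them. The dependence on $\delta$ is polynomial, and our constants deteriorate as $LR\to1$ or as $r$ approaches $1/2$ from either side. We prove optimality of the unmodified update (5) only for $r=1/2$ and $b=1$. Finally, the lower bounds are worst-case over models, so a particular model may remain learnable beyond the threshold.

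## A Definitions and Lemmas

Except in Appendix F, we translate the parameter so that $\theta_0=0$. Then (A1) and (A2) give $\|\theta^\star\|\le R$. Integrating the Jacobian along a segment gives
$$\|f_{\theta'}-f_\theta-J_\theta(\theta'-\theta)\|\le\tfrac L2\|\theta'-\theta\|^2\qquad(\theta,\theta'\in\mathcal B).\tag{9}$$
If $r\ge1/2$, then $\langle\theta^\star,u\rangle=\langle T_\star^{r-1/2}v,T_\star^{1/2}u\rangle$, and therefore
$$|\langle\theta^\star,u\rangle|\le R\|J_\star u\|\qquad(u\in\mathcal H).\tag{10}$$

For a base point $\theta\in\mathcal B$ and $\lambda\in(0,1]$, put $A=T_\theta+\lambda I$, $S=\lambda A^{-1}$ and
$$\|u\|_\lambda^2=\|u\|^2+\|J_\theta u\|^2/\lambda=\|A^{1/2}u\|^2/\lambda.$$
Since $\|A^{-1/2}J_\theta^*\|\le1$ and $\|A^{-1/2}\|\le\lambda^{-1/2}$, we have
$$\|A^{-1}J_\theta^*g\|_\lambda\le\|g\|/\sqrt\lambda,\qquad\|Su\|_\lambda\le\|u\|\le\|u\|_\lambda.\tag{11}$$
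Let $q=f_{\theta^\star}-f_\theta-J_\theta(\theta^\star-\theta)$, so that $\|q\|\le\frac L2\|\theta-\theta^\star\|^2$. The residual in (6) equals $J_\theta(u-\theta^\star)-q$. Hence
$$P(\theta,c,\lambda)-\theta^\star=A^{-1}J_\theta^*q+S(c-\theta^\star).\tag{12}$$

The first lemma is the standard analysis of averaged SGD [21, 22], in the form we need.

**Lemma 1.** *Let $\theta,c\in\mathcal B$ and $\lambda\in(0,1]$, with $L\|\theta-\theta^\star\|\le\sqrt\lambda$ and $\zeta\le R\sqrt\lambda$. There is an absolute constant $C_a\ge1$ such that $\hat u=\mathrm{Ridge}(\theta,c,\lambda,m)$ satisfies, for every $s>0$,*
$$\Pr\Big(\|\hat u-P(\theta,c,\lambda)\|_\lambda>s+\frac\zeta{\sqrt\lambda}\Big)\le\frac{C_aV}{m\lambda^{1+b}s^2}.$$

*Proof.* Let $\eta=1/(2\kappa^2)$, so that $0\preceq\eta A\preceq I$. We have $z_t=\xi_t+q(x_t)+\langle\phi_t,\theta^\star\rangle$. The mean update therefore has the fixed point
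$$\bar u=P(\theta,c,\lambda)+A^{-1}J_\theta^*\,\mathbb E[\xi\mid x],$$
and $\|\bar u-P(\theta,c,\lambda)\|_\lambda\le\zeta/\sqrt\lambda$ by (11). With $G_t=(z_t-\langle\phi_t,u_{t-1}\rangle)\phi_t$ and $\nu_t=G_t-\mathbb E[G_t\mid u_{t-1}]$, update (7) reads
$$u_t-\bar u=(I-\eta A)(u_{t-1}-\bar u)+\eta\nu_t.$$

By (11), (12) and the hypotheses, $\|\bar u-\theta^\star\|$ and $\|c-\bar u\|$ are $O(R)$. Consequently, $\|\mathbb Eu_t-\theta^\star\|=O(R)$ for all $t$. Also $|q(x)|\le2\kappa\|\theta-\theta^\star\|$. Thus
$$\mathbb E\big[(z_t-\langle\phi_t,\mathbb Eu_{t-1}\rangle)^2\mid x_t\big]\le\bar\sigma^2,\qquad\text{where }\bar\sigma^2=O(\sigma^2+\kappa^2R^2).$$

We claim that $\operatorname{Cov}(u_t)\preceq2\eta\bar\sigma^2I$ for all $t$. This is clear for $t=0$. If it holds for $t-1$, then independence of $u_{t-1}$ and $(x_t,y_t)$ gives
$$\mathbb E[\nu_t\otimes\nu_t]\preceq\mathbb E[G_t\otimes G_t]\preceq(\bar\sigma^2+2\eta\bar\sigma^2\kappa^2)T_\theta=2\bar\sigma^2T_\theta.$$
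It follows that $\operatorname{Cov}(u_t)\preceq2\eta\bar\sigma^2(I-\eta A)^2+2\eta^2\bar\sigma^2A\preceq2\eta\bar\sigma^2I$, which proves the claim.

Unrolling the recursion gives
$$\hat u-\bar u=g(A)(c-\bar u)+\frac1m\sum_{t=1}^mB_t\nu_t,$$
where $g(a)=\frac1m\sum_{t=1}^m(1-\eta a)^t$ and $B_t=\eta\sum_{j=0}^{m-t}(I-\eta A)^j$. On the spectrum of $A$ we have $0\le g(a)\le\min\{1,1/(\eta ma)\}$, so $ag(a)^2\le1/(\eta m)$. Each $B_t$ is a function of $A$ with $0\preceq B_t\preceq A^{-1}$. Since the $\nu_t$ are martingale differences,
$$\mathbb E\|\hat u-\bar u\|_\lambda^2\le\frac{2\kappa^2\|c-\bar u\|^2+2\bar\sigma^2\mathcal N_\theta(\lambda)}{\lambda m}.$$
By (A3), $\mathcal N_\theta(\lambda)\le2Q\lambda^{-b}$. Markov's inequality completes the proof. ∎

**Lemma 2 (damped stage).** *Let $r\ge1/2$, $LR=\gamma<1$ and $\|\theta-\theta^\star\|\le\varepsilon\le R$. Put $\alpha=\gamma\varepsilon^2/(2R^2)$ and $\lambda=(1+\gamma)\alpha$. Then $\theta^+=P(\theta,\frac{\gamma\theta}{1+\gamma},\lambda)$ satisfies*
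$$\|\theta^+-\theta^\star\|\le\sqrt\gamma\,\varepsilon,\qquad\|J_\theta(\theta^+-\theta^\star)\|\le3\sqrt\lambda\,\varepsilon.$$

*Proof.* Write $e=\theta-\theta^\star$, $e^+=\theta^+-\theta^\star$ and $s=J_\theta e^+-q$. We have $\|q\|\le\alpha R$, and the center is within $R$ of $\theta^\star$. By (11) and (12), $\|e^+\|\le2R$, so $\theta^+\in\mathcal B$.

Apply (9) to $f_{\theta^+}$ twice, with base points $\theta^\star$ and $\theta$. This gives $\|J_\star e^+-s\|\le\frac L2(\|e^+\|^2+\|e^+-e\|^2)$. Then (10) yields
$$\langle\theta^\star,e^+\rangle\ge-R\|s\|-\tfrac\gamma2\big(\|e^+\|^2+\|e^+-e\|^2\big).$$
Equation (12) can be rewritten as
$$\alpha^{-1}J_\theta^*s+\theta^\star+e^++\gamma(e^+-e)=0.$$
Take the inner product with $e^+$. The first term is $\langle s,s+q\rangle/\alpha\ge\|s\|^2/\alpha-R\|s\|$. The last term is $\frac\gamma2(\|e^+\|^2+\|e^+-e\|^2-\|e\|^2)$, which cancels both Taylor remainders. Therefore,
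$$\|e^+\|^2+\frac{(\|s\|-\alpha R)^2}\alpha\le\alpha R^2+\frac\gamma2\|e\|^2\le\gamma\varepsilon^2.$$
This proves the first claim. Since $\gamma\varepsilon^2=2\alpha R^2$, it also gives $\|s\|\le(1+\sqrt2)\alpha R$. Hence $\|J_\theta e^+\|\le4\alpha R\le3\sqrt\lambda\,\varepsilon$. ∎

**Lemma 3 (restart stage).** *Let $r\ne1/2$, $M\ge6$, $\lambda\in(0,1]$ and $\varepsilon=MR\lambda^r$. Put $h=LR\,\lambda^{\min\{r,1\}-1/2}$. Let $\gamma_0=LR$ if $r>1/2$, and $\gamma_0=0$ otherwise. Suppose that $\theta\in\mathcal B$, $\|\theta-\theta^\star\|\le\varepsilon$, $c_0=0$, and $\|c_i-P(\theta,c_{i-1},\lambda)\|_\lambda\le\tau\varepsilon$ for $1\le i\le j$. Then $\|c_j-\theta^\star\|\le R+j(Mh+\tau)\varepsilon$. If $j=p$, then also*
$$\|c_p-\theta^\star\|_\lambda\le\big(\gamma_0+2/M+p(Mh+\tau)\big)\varepsilon.$$

*Proof.* Since $L\varepsilon/\sqrt\lambda\le Mh$, we have $\|q\|/\sqrt\lambda\le Mh\varepsilon/2$. Iterating (12) and using (11) gives
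$$\|c_j-\theta^\star+S^j\theta^\star\|_\lambda\le j(Mh/2+\tau)\varepsilon.\tag{13}$$
The first claim follows.

It remains to bound $\|S^p\theta^\star\|_\lambda$. Put $S_\star=\lambda(T_\star+\lambda I)^{-1}$, $w_i=S_\star^i\theta^\star$ and $\Delta=J_\theta-J_\star$, so that $\|\Delta\|\le L\varepsilon$. For $t\in[0,1]$ and $a\ge0$, we have $t^a(\lambda/(t+\lambda))^i\le\lambda^{\min\{a,i\}}$. Thus (A2) gives
$$\|w_i\|\le R\lambda^{\min\{r,i\}},\qquad\|J_\star w_i\|\le R\lambda^{\min\{r+1/2,\,i\}}.$$
The resolvent identity reads $S-S_\star=-A^{-1}(J_\theta^*\Delta+\Delta^*J_\star)S_\star$. Telescoping, we obtain
$$S^p\theta^\star=w_p-\sum_{i=1}^pS^{p-i}A^{-1}\big(J_\theta^*\Delta w_i+\Delta^*J_\star w_i\big).$$
By (11), the three kinds of terms satisfy
$$\begin{aligned}
\|w_p\|_\lambda&\le\|w_p\|+\big(\|J_\star w_p\|+L\varepsilon\|w_p\|\big)/\sqrt\lambda\le(2/M+h)\varepsilon,\\
\|A^{-1}J_\theta^*\Delta w_i\|_\lambda&\le L\varepsilon\|w_i\|/\sqrt\lambda\le h\varepsilon,\\
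\|A^{-1}\Delta^*J_\star w_i\|_\lambda&\le LR\,\lambda^{\min\{r+1/2,\,i\}-1}\varepsilon.
\end{aligned}$$
The last bound equals $\gamma_0\varepsilon$ when $r>1/2$ and $i=1$. In all other cases it is at most $h\varepsilon$. Hence $\|S^p\theta^\star\|_\lambda\le(\gamma_0+2/M+3ph)\varepsilon$. Combining this with (13) and $3+M/2\le M$ finishes the proof. ∎

**Lemma 4.** *If $\theta\mapsto\nabla f_\theta(x)$ is $L_\infty$-Lipschitz on $\mathcal B$ for every $x$, then*
$$\mathcal N_\theta(\lambda)\le2\mathcal N_{\theta^\star}(\lambda)+2L_\infty^2\|\theta-\theta^\star\|^2/\lambda\qquad(\theta\in\mathcal B).$$

*Proof.* We have $\mathcal N_\theta(\lambda)=\min_W\{\|W\|_{\rm HS}^2+\lambda^{-1}\|J_\theta(I-W)\|_{\rm HS}^2\}$, with minimizer $T_\theta(T_\theta+\lambda I)^{-1}$. Insert the minimizer for $\theta^\star$, which satisfies $\|I-W\|\le1$. Then use $\|J_\theta-J_\star\|_{\rm HS}^2=\mathbb E\|\nabla f_\theta-\nabla f_{\theta^\star}\|^2\le L_\infty^2\|\theta-\theta^\star\|^2$. ∎

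## B Proof of Theorem 1

Let $e=\theta-\theta^\star$ and $\rho=f_\theta-f_{\theta^\star}$. By (9), both $\|J_\theta e-\rho\|$ and $\|J_\star e-\rho\|$ are at most $L\varepsilon^2/2=\lambda R$. Using (10),
$$\begin{aligned}
\langle\nabla\Phi_\lambda(\theta),e\rangle&=\langle\rho,J_\theta e\rangle+\lambda\|e\|^2+\lambda\langle\theta^\star,e\rangle\\
&\ge\|\rho\|^2-\lambda R\|\rho\|+\lambda\|e\|^2-\lambda R(\|\rho\|+\lambda R)\\
&=(\|\rho\|-\lambda R)^2+\lambda(\|e\|^2-2\lambda R^2).
\end{aligned}$$
Since $2\lambda R^2=LR\varepsilon^2$, this is (4). ∎

## C Proof of Theorem 2

Increasing $L$ preserves the assumptions, so we may suppose that $LR=\gamma$. We take $C_0\ge1$. Then $\Lambda\le1$, and $t_0\ge C_0n\Lambda^3\ge C_0/\delta\ge1$. Define
$$e_t=\theta_t-\theta^\star,\qquad\varepsilon_t^2=\frac{4R^2t_0}{t+t_0},\qquad u_t=e_t/\varepsilon_t,$$
so that $\lambda_t=L\varepsilon_t^2/(2R)$. Let $\tau$ be the first time at which $\|u_t\|>1$. Write $g_t$ for the bracket in (5), and $\mathbb E_t$ for expectation given the past. For $t<\tau$, we have $\|\theta_t\|\le3R$ and $\lambda_t\le2$. Hence $\mathbb E_tg_t=\nabla\Phi_{\lambda_t}(\theta_t)$ and $\mathbb E_t\|g_t\|^2\le G^2$, where $G^2$ is an absolute multiple of $V$.

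**The iterates stay in the shrinking ball.** Let $k_t=\varepsilon_t/\varepsilon_{t+1}$. Then $k_t^2\le2$ and $0\le1-1/k_t\le1/(2(t+t_0))$, and
$$d_t:=u_{t+1}-u_t=k_t\big[(1-1/k_t)u_t-\eta g_t/\varepsilon_t\big].$$
Put $z=\sqrt{(1+\gamma)/2}$. If $z\le\|u_t\|\le1$, Theorem 1 gives
$$\mathbb E_t\langle u_t,d_t\rangle\le k_t\Big[\frac1{2(t+t_0)}-\eta\lambda_t\frac{1-\gamma}2\Big]\le0,$$
where the last step uses $2\gamma\ge1$.

Let $\psi(u)=(\|u\|-z)_+^2$ be the squared distance to the ball of radius $z$. Its gradient is $2$-Lipschitz, vanishes on that ball, and is a nonnegative multiple of $u$ elsewhere. Consequently, $\mathbb E_t\psi(u_{t+1})\le\psi(u_t)+\mathbb E_t\|d_t\|^2$ for $t<\tau$. Since $\psi(u_0)=0$ and $t_0\le n$, stopping at $\tau$ gives
$$(1-z)^2\Pr(\tau\le n)\le\sum_{t<n}\Big(\frac1{(t+t_0)^2}+\frac{4\eta^2G^2}{\varepsilon_t^2}\Big)\le\frac2{t_0}+\frac{2G^2n^2}{(1-\gamma)^2R^2t_0^3}.$$
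The right side is at most $2\delta/C_0+2\delta G^2/((1-\gamma)^2VC_0^3)$. For $C_0$ large in terms of $\gamma$, we conclude that $\Pr(\tau\le n)\le\delta/2$.

Let $n_1=\lfloor n/2\rfloor$. For $t\ge n_1$, we have $\lambda_t\le4C_0\Lambda$ and $\varepsilon_t^2\le8C_0R^2\Lambda$. On $\{\tau>n\}$, convexity gives $\|\bar\theta-\theta^\star\|\le\varepsilon_{n_1}$. This is the parameter bound.

**Prediction error.** Let $Y_t=\mathbf 1\{\tau>t\}(\mathcal E(\theta_t)-\lambda_tR)^2$ and $a_t=\mathbb E[\mathbf 1\{\tau>t\}\|e_t\|^2]$. Expanding $\|e_{t+1}\|^2$ and applying Theorem 1 gives
$$a_{t+1}\le a_t-2\eta\,\mathbb EY_t+4\eta\lambda_t^2R^2+\eta^2G^2.$$
The average $\bar Y$ of $Y_t$ over $n_1\le t<n$ therefore satisfies
$$\mathbb E\bar Y\le\frac{\varepsilon_{n_1}^2}{\eta n}+2\lambda_{n_1}^2R^2+\frac{\eta G^2}2\le C'R^2\Lambda^2,$$
where $C'$ depends only on $\gamma$. With probability at least $1-\delta/2$, we have $\bar Y\le2C'R^2\Lambda^2/\delta$.

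On $\{\tau>n\}$, inequality (9) gives $\|J_\star e_t\|\le\mathcal E(\theta_t)+\lambda_tR$ and $\mathcal E(\bar\theta)\le\|J_\star(\bar\theta-\theta^\star)\|+\lambda_{n_1}R$. Hence $\mathcal E(\bar\theta)\le\bar Y^{1/2}+3\lambda_{n_1}R$, which proves the claim. ∎

## D Proof of Theorem 3

Constants in this proof depend only on $r$ and, if $r\ge1/2$, on $\gamma$.

**Schedule for $r\ge1/2$.** As before, suppose that $LR=\gamma$. Set
$$g=1-\sqrt\gamma,\quad\beta=1-\frac g2,\quad\omega=\beta^{1/r},\quad M=\frac{12}g,\quad\tau=\frac g{6p},\quad\varepsilon_k=\beta^kR.$$
Stage $k$ is a restart with $\lambda_k=(\beta^k/M)^{1/r}$ if $r>1/2$ and this value gives $h\le\tau/M$ in Lemma 3. Otherwise it is damped, with $\lambda_k=\gamma(1+\gamma)\beta^{2k}/2$. For $r>1/2$, only a bounded number of stages are damped, because $h\to0$ as $\lambda\to0$.

**Schedule for $r<1/2$.** All stages are restarts, with
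$$\omega=\tfrac12,\quad M=8,\quad\tau=\tfrac16,\quad\lambda_k=2^{-k},\quad\varepsilon_k=8R\lambda_k^r.$$

In both cases, $\lambda_k\asymp\omega^k$, $\lambda_k\le1$, $\varepsilon_k\asymp R\omega^{kr}$ and $\varepsilon_k\le8R$.

**Number of stages.** Let $K$ be the largest integer with $\omega^K\ge C_0\Lambda$, where $C_0$ is a large constant. If $K<0$, then $\Lambda>1/C_0$ and we return $\theta_0$. Its two errors are at most $R$ and $3R/2$, so the theorem holds.

Otherwise, run stages $0,\dots,K$ and return $\hat\theta=\theta^{(K+1)}$, using
$$m_k=\Big\lceil\frac{8pC_aV(K-k+1)^2}{\delta\,\tau^2\lambda_k^{1+b}\varepsilon_k^2}\Big\rceil.$$
The quantity inside the ceiling is at least $1$. Since $\sum_{j\ge0}(j+1)^2\omega^j<\infty$,
$$\sum_{k\le K}p\,m_k\le C'\frac V{\delta R^2}\,\omega^{-K(2r+1+b)}\le\frac{C'n}{C_0}\le n$$
for large $C_0$.

For large $C_0$, definition (8) also gives $\zeta/\sqrt{\lambda_k}\le\tau\varepsilon_k/2\le R$ for all $k\le K$. If $r<1/2$, it gives $h=(\lambda_L/\lambda_k)^{1/2-r}\le\tau/M$ as well. Thus every restart has $Mh\le\tau$. Finally, every stage satisfies
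$$L\varepsilon_k\le\sqrt{\lambda_k}.\tag{14}$$
Indeed, $L^2\varepsilon_k^2/\lambda_k=2\gamma/(1+\gamma)$ in a damped stage, and $L\varepsilon_k/\sqrt{\lambda_k}\le Mh$ in a restart.

**Induction.** Say that a call to Ridge in stage $k$ is *accurate* if its output is within $\tau\varepsilon_k$ of its target (6) in the norm $\|\cdot\|_{\lambda_k}$. We claim that, as long as all calls are accurate, $\|\theta^{(k)}-\theta^\star\|\le\varepsilon_k$ and all base points and centers lie in $\mathcal B$. The error bound holds for $k=0$. Suppose that it holds for $k$.

- In a damped stage, Lemma 2 bounds the next error by $(\sqrt\gamma+\tau)\varepsilon_k\le\varepsilon_{k+1}$.
- In a restart with $r>1/2$, Lemma 3 bounds it by $(\gamma+g/2)\varepsilon_k\le\varepsilon_{k+1}$.
- In a restart with $r<1/2$, Lemma 3 bounds it by $\frac7{12}\varepsilon_k\le\varepsilon_{k+1}$.

The center of a damped stage is a convex combination of points of $\mathcal B$. By Lemma 3, the centers of a restart are within $R+\varepsilon_k\le9R$ of $\theta^\star$, so they too lie in $\mathcal B$. This proves the claim.

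Each call uses fresh examples. Given that the earlier calls were accurate, Lemma 1 applies with $s=\tau\varepsilon_k/2$. The call is then inaccurate with probability at most $\delta/(2p(K-k+1)^2)$. These probabilities sum to less than $\delta$.

**Conclusion.** Suppose that all calls are accurate, and let $e=\hat\theta-\theta^\star$. Then $\|e\|\le\varepsilon_K$, and Lemmas 2 and 3 give $\|J_{\theta^{(K)}}e\|\le4\sqrt{\lambda_K}\,\varepsilon_K$. By (A1), (9) and (14),
$$\mathcal E(\hat\theta)\le\|J_{\theta^{(K)}}e\|+L\varepsilon_K^2+\tfrac L2\varepsilon_K^2\le6\sqrt{\lambda_K}\,\varepsilon_K.$$
Since $\omega^K<C_0\Lambda/\omega$, both bounds follow. ∎

## E Proof of Theorem 4

Every model in Appendices E–G has a gradient that is $L'$-Lipschitz in $\theta$ for each $x$, with $L'\le\min\{L,2/R\}$. Every instance has $\|\nabla f_{\theta^\star}(x)\|\le1$ and $\mathcal N_{\theta^\star}(\mu)\le\mu^{-b}$ for $\mu\le1$. Hence (A1) holds with $\kappa=25$, and Lemma 4 gives (A3) with $Q=2$.

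**Part (a).** This is the classical linear bound [1, 2], which we prove for our class. Let $D=\lfloor\lambda^{-b}\rfloor$ and $f_\theta(x)=\langle\theta,x\rangle$. Let $x$ be uniform on the points $\sqrt{D\lambda}\,\mathbf e_j$, $j\le D$, and let $\xi\sim N(0,\sigma^2)$. Then $T_\star=\lambda I$ and $\mathcal N_{\theta^\star}(\mu)=D\lambda/(\lambda+\mu)\le\mu^{-b}$. For $s$ uniform on $\{\pm1\}^D$, take $\theta^\star=R\lambda^rs/(15\sqrt D)$, which satisfies (A2).

Two sign vectors that differ in one coordinate give sample laws at Kullback–Leibler divergence
$$\frac{2nR^2\lambda^{2r+1}}{225\,D\sigma^2}\le\frac4{225}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$. Any estimator therefore gets each sign wrong with probability at least $0.45$. It follows that at least one fifth of the signs are wrong with probability at least $0.25/0.8>1/4$. Reading the signs from an estimated parameter or an estimated function gives the two bounds, since $15\sqrt5<40$.

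**Parts (b) and (c).** In case (c), lower $L$ to $1/R$, which only shrinks the class. In both cases we then have $LR=\lambda^{1/2-r}$. Let $D=2^{n+1}$, let $x$ be uniform on $\{\pm1\}^D$, and take $\xi=0$ and
$$f_\theta(x)=\frac L2\sum_{j=1}^D\langle\theta,\mathbf e_j\rangle^2x_j,\qquad\theta^\star=\frac{\sqrt\lambda}L\,\mathbf e_j=R\lambda^r\mathbf e_j.$$
Then $\nabla f_{\theta^\star}(x)=\sqrt\lambda\,x_j\mathbf e_j$ and $T_\star=\lambda\,\mathbf e_j\otimes\mathbf e_j$. Thus (A2) holds with $v=R\,\mathbf e_j$, and the target is $R\lambda^{r+1/2}x_j/2$.

Distinct parameters are $\sqrt2R\lambda^r$ apart, and distinct targets are $R\lambda^{r+1/2}/\sqrt2$ apart. An estimate within less than half of the relevant distance identifies $j$. However, once the inputs and the estimator's randomness are fixed, there are at most $2^n$ possible label vectors. For uniform $j$, identification thus has probability at most $2^n/D=1/2$.

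**Dependence on dimension.** We use nearly orthogonal directions, as in [23]. Lower $L$ if necessary so that $1<LR\le2$. Choose $\alpha\in(0,1/2]$ with $(1-\alpha)^{1+r}LR\ge1$. By Hoeffding's inequality for random sign vectors, $\mathbb R^d$ contains a set $U$ of $\lfloor e^{\alpha^2d/4}\rfloor$ unit vectors with pairwise inner products at most $\alpha$.

Let $x\in\{0,1\}^U$ have independent coordinates of mean $1-\alpha$, and let $\xi=0$. Put
$$\rho=\frac1{L(1-\alpha)},\qquad K_x=\{\theta:\langle u,\theta\rangle\le\alpha\rho\text{ whenever }x_u=1\},\qquad f_\theta(x)=\frac L2\operatorname{dist}(\theta,K_x)^2.$$
The gradient is $L$-Lipschitz because $K_x$ is closed and convex.

Take $\theta^\star=\rho u$ with $u\in U$. If $x_u=0$, then $\theta^\star\in K_x$. If $x_u=1$, then its projection onto $K_x$ is $\alpha\rho u$. Therefore,
$$f_{\theta^\star}(x)=\frac{x_u}{2L},\qquad\nabla f_{\theta^\star}(x)=x_uu,\qquad T_\star=(1-\alpha)\,u\otimes u.$$
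Assumption (A2) holds because $\rho(1-\alpha)^{-r}\le R$. Distinct targets are $\sqrt{2\alpha(1-\alpha)}/(2L)\ge\sqrt\alpha R/4$ apart. By the counting argument above, an error below $\sqrt\alpha R/8$ with probability $3/4$ requires $2^n\ge3|U|/4$. This implies $n\ge\alpha^2d/4-2$, so $c=\alpha^2/8$ suffices. ∎

## F Proof of Theorem 5

Write $\theta=(a,w)$, with $\theta^\star=(0,0)$ and $\theta_0=(a_0,0)$. Let $x$ be uniform on $\{1,2\}$, let $y=0$, and put $\rho=La_0^2/4$. Define
$$f_\theta(1)=a(1-Lw),\qquad f_\theta(2)=\frac{L\rho^2}8\Big[1-\big(1-\|\theta\|^2/\rho^2\big)_+^2\Big].$$
Both gradients are $L$-Lipschitz. We have $T_\star=\operatorname{diag}(1/2,0)$, so (A2) holds with $v=(-R,0)$. Since $f_\theta(2)$ vanishes only at the origin, $\theta^\star$ is the unique minimizer.

While $\|\theta\|\ge\rho$, the input $x=2$ contributes no gradient. In the variables $u=La$ and $c=1-Lw$, every step then has the form
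$$u^+=u(1-\alpha c^2),\qquad c^+=c(1-\alpha u^2),\qquad\text{for some }\alpha\in[0,1].$$
Initially $u_0=La_0\le1$ and $c_0=1$. Both variables are nonincreasing and remain in $[0,1]$, and
$$c-c^+=\alpha cu^2\ge u\,(u-u^+).$$

As long as $u>u_0/2$, we have $\|\theta\|>a_0/2\ge\rho$. At the first step with $u\le u_0/2$, summing the last inequality gives $1-c\ge u_0^2/4$, that is, $w\ge\rho$. This persists because $c$ is nonincreasing. By induction, $\|\theta_t\|\ge\rho$ for all $t$. Consequently,
$$\mathcal E(\theta_t)\ge\frac{L\rho^2}{8\sqrt2}\ge\frac{L^3a_0^4}{200}.\qquad∎$$

## G Proof of Theorem 6

As in [24], we give the model enough coordinates that one of them matches the sample. Let $\theta=(a,u)\in\mathbb R\times\ell^2$, with $\theta_0=0$ and $\theta^\star=(R,0)$. Let $x$ be an infinite sequence of independent uniform signs, and let $\xi$ be uniform on $\{\pm\sigma\}$ and independent of $x$. Define
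$$f_\theta(x)=a+\frac L2\sum_{j\ge1}u_j^2x_j.$$
Here $T_\star$ is the projection onto the first coordinate, so (A2) holds for every $r$. Almost surely, there is an index $j$ with $x_{ij}=\xi_i/\sigma$ for all $i\le n$.

Suppose that, for some $\lambda\ge0$, a local minimizer $\theta$ lies within $\varepsilon=\min\{R/2,LR\sigma/16\}$ of $\theta^\star$. Its residuals $s_i=f_\theta(x_i)-y_i$ satisfy
$$|s_i+\xi_i|\le\varepsilon+L\varepsilon^2/2\le LR\sigma/8.$$
Slightly increasing $u_j^2$ cannot lower the objective, so
$$\lambda\ge-\frac Ln\sum_is_ix_{ij}\ge\frac{7L\sigma}8.$$
Stationarity in $a$ gives $\lambda a=-\frac1n\sum_is_i$. Since $a\ge R/2$, it follows that
$$\Big|\frac1n\sum_i\xi_i\Big|\ge\frac{7LR\sigma}{16}-\frac{LR\sigma}8>\frac{LR\sigma}4.$$
This event does not depend on $\lambda$. By Hoeffding's inequality, its probability is at most $2e^{-n(LR)^2/32}$. ∎

## H Discussion of the Assumptions

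- **Source condition.** For $r=1/2$, (A2) says that $\theta^\star-\theta_0=J_\star^*w$ with $\|w\|\le R$. This is the Lagrange condition for the parameter closest to $\theta_0$ among those that realize the target, and $w$ is the multiplier. As in [11, 17], it involves the Jacobian at $\theta^\star$, which may differ from the one at $\theta_0$.

- **Capacity.** If the gradients are pointwise $O(L)$-Lipschitz, Lemma 4 reduces (A3) to the usual bound $\mathcal N_{\theta^\star}(\lambda)=O(\lambda^{-b})$ at the single point $\theta^\star$. If instead $\theta\mapsto f_\theta$ has a bounded derivative as a map into an RKHS, the eigenvalues of every $T_\theta$ are at most a constant times those of the RKHS covariance. Then (A3) follows from the capacity of that RKHS.

- **Networks.** Consider $f_\theta(x)=m^{-1/2}\sum_{j\le m}s_j\varphi(\langle w_j,x\rangle)$ with $\theta=(w_1,\dots,w_m)$, fixed signs $s_j$, $\|x\|\le1$ and $|\varphi'|,|\varphi''|\le1$. Then (A1) holds with $\kappa=1$ and $L=m^{-1/2}$. For targets within $\zeta$ of such a network satisfying (A2) with $r\ge1/2$, the condition $LR<1$ is $m>R^2$, whatever the sample size.
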